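# Maximum Likelihood Markov Networks of Bounded Clique Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider learning a maximum likelihood Markov network when the size of its cliques, rather than its tree-width, is bounded. Already for $n$ binary variables and cliques of size three, we prove that approximating the best gain in log likelihood within $n^{1-\varepsilon}$ is $\Sigma_2^p$-hard, although the gain of any given graph can be estimated with an NP oracle. For cliques of size three and balanced data the exponent is optimal: a random graph, chosen without looking at the data, attains ratio $O(n)$.

## 1 Introduction

Maximum likelihood can choose the graph of a Markov network only if the graph is confined to a restricted class. Two restrictions are natural. Bounding the clique size keeps the number of parameters polynomial. Bounding the tree-width also keeps inference tractable. We ask whether the guarantees known under the second restriction survive under the first.

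Chow and Liu [CL68] solved the problem exactly for tree-width one. Srebro [Sre01] expressed the *gain* of a triangulated graph, its improvement in log likelihood over the independent model, as a sum of clique weights, and proved that maximizing it is NP-hard for tree-width two. Together with an algorithm of Karger and Srebro [KS01], this decomposition approximates the best gain at tree-width $k$ within $8^k k!(k+1)!$, regardless of the number $n$ of variables.

Section 2 of [Sre01] sets bounded clique size aside, because even scoring one graph may be infeasible. It leaves open, as a remote possibility, that the best graph is easier to find than to score. For approximation this is not unreasonable. A random complete $(k+1)$-partite graph contains any given clique of size at most $k+1$ with constant probability. If the gain were even roughly a sum of non-negative clique contributions, that graph would be a constant factor approximation.

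We show that the guarantee does not extend, and that finding is the harder task. For every $k\ge2$, it is $\Sigma_2^p$-hard to decide whether some graph of clique size at most $k+1$ gains $n/(2k)$ bits or all such graphs gain at most $n^\varepsilon$ bits (Section 4). No gain exceeds $n$ bits, so this is almost the entire range. With larger alphabets the same holds for triangle-free graphs, the counterpart of Chow and Liu's trees. Scoring a graph, on the other hand, needs only randomness and an NP oracle (Section 5). Thus, unless the polynomial hierarchy collapses, a good graph cannot be found in polynomial time even with free access to a likelihood estimator and an integer programming solver. Section 6 gives the matching approximation for cliques of size three.

The closest hardness results concern a *given* graph. Bresler, Gamarnik and Shah [BGS14] and Montanari [Mon15] showed that computing parameters from marginals is hard, and Singh and Vishnoi [SiV14] related entropy maximization to counting. Straszak and Vishnoi [StV19] showed that maximum entropy distributions are stable when the facets of the marginal polytope have small coefficients, and used the flat polytopes of [AV97] to force large parameters. The hardness results for structure search in [Chi96, Sre01] involve easily computed scores, and so cannot go beyond NP. We know of no earlier inapproximability result for bounded clique size.

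Several of our ingredients are borrowed. Parities and samples with limited independence come from the reverse reduction of [Sre01]. Section 3 adapts the private circuits of Ishai, Sahai and Wagner [ISW03], using Tseitin's parity constraints [Tse68]. The doubling masses of Section 4.2 are in the spirit of [Bei94, AV97], and the exchange of odd and even parities is familiar from approximate inclusion-exclusion [LN90].

Scoring here always means estimating to inverse polynomial additive accuracy. We make no claim about oracles for the exact likelihood.

## 2 The Gain of a Graph

As in [Sre01], a clique is any complete subgraph, and a Markov network over $G$ is a distribution that is a product of non-negative factors on cliques of $G$. Let $P$ be a target distribution, usually the empirical distribution of a sample given as input. Unless stated otherwise, variables are binary and logarithms are to base two.

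**Definition 1 (Gain).** *The gain of $G$ is*
$$\Gamma(G)=\sup_R\ \mathbf E_P[\log R(X)]+\sum_v H(P_v),$$
*where $R$ ranges over Markov networks over $G$. We write $\Gamma_k^*$ for the largest gain of a graph of clique size at most $k+1$.*

This is the quantity $D(P\|\emptyset)-D(P\|G)$ approximated in [Sre01]. For non-triangulated graphs it is not a sum of clique weights, so we work with its dual. Call a distribution *$G$-consistent* if it agrees with $P$ on every clique of $G$. The duality between maximum likelihood and maximum entropy [DDL97] states, over any finite alphabets, that
$$\Gamma(G)=\sum_v H(P_v)-\max_{Q\ G\text{-consistent}}H(Q). \tag{1}$$

Accordingly, we prove a gain large by showing that the clique marginals force many variables to be functions of the others. We prove it small by exhibiting one consistent distribution of high entropy.

We also use small sample spaces [Jof74]. For fixed $t$, one can generate $p$ bits, any $t$ of which are independent and uniform, from a set of at most $(2p)^t$ seeds. To do so, evaluate a random polynomial of degree less than $t$ at $p$ points of a field of characteristic two, and keep one bit of each value. The zero seed produces only zeros.

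## 3 Hiding a Circuit from the Marginals

Fix $k\ge2$ and put $L=k+2$. Constants may depend on $k$.

Let $C$ be a circuit of NOT gates and AND gates, each AND reading two distinct wires. Some inputs are designated as *ports*. A *run* is an assignment $w$ to all wires that respects the gates and has output 1. We encode a run by random binary variables, so that constraints on small cliques certify it while small sets of variables reveal almost nothing. The ports are variables and take their values from $w$. All other variables are called *internal*.

We begin with *base variables*, using fresh randomness for each wire and each port:

- For each wire $a$, take shares $a^1,\dots,a^L$, uniform subject to $\bigoplus_i a^i=w_a$.
- For each AND gate reading $a$ and $b$, take the products $p^{ij}=a^ib^j$.
- For each port $x$, take bits $r_x,r'_x$, uniform subject to $r_x\oplus r'_x=x$.

The last two relations are constraints on three variables. Given these, the shares encode a run with the stated port values exactly when the following equations hold:
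$$
\begin{aligned}
&\textstyle\bigoplus_{i,j}p^{ij}\oplus\bigoplus_i c^i=0&&\text{for a gate } c=a\wedge b,\\
&\textstyle\bigoplus_i a^i\oplus\bigoplus_i c^i=1&&\text{for a gate } c=\neg a,\\
&\textstyle r_x\oplus r'_x\oplus\bigoplus_i x^i=0&&\text{for a port } x,\\
&\textstyle\bigoplus_i c^i=1&&\text{for the output wire } c.
\end{aligned}
$$

Each equation has the form $y_1\oplus\dots\oplus y_\ell=\kappa$ with $4\le\ell=O(1)$. Give it its own complete graph on $\ell$ nodes, with a bit $e_{ij}$ on each edge. Draw these bits uniformly subject to the *node equations*
$$y_i\oplus\bigoplus_{j\ne i}e_{ij}=\kappa\cdot\mathbf 1[i=1].$$
The node equations are solvable exactly when the original equation holds. Break each of them into constraints on three variables by introducing the partial sums of its first $2,\dots,\ell-2$ terms.

Any proper subset of the edge bits at a node is uniform, since flipping the edges of a triangle preserves the node equations. Hence every edge bit and every partial sum is a uniform bit.

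Finally, replace each occurrence of an internal variable in a three-variable constraint by a fresh copy, constrained to equal the original. Let $G_C$ have a triangle for each three-variable constraint and an edge for each equality. The triangles are disjoint and have no edges between them. The originals are pairwise non-adjacent, and each has at most one neighbor in any triangle. So $G_C$ has clique size three.

Now consider what a set $J$ of at most $k+1$ internal variables reveals. Charge a base variable to itself, a partial sum at node $i$ to $y_i$, and an edge bit $e_{ij}$ with $i<j$ to $y_i$. Charge copies as their originals. Let $J'$ be the set of base variables charged, so that $|J'|\le|J|$.

Suppose two solutions $y,y'$ of an equation agree on a set $I$ of nodes. They differ at an even number of nodes, all outside $I$. Pair up these nodes and flip the edge bit of each pair. This is a bijection between the solutions of the two systems of node equations, and it fixes every edge meeting $I$. Therefore the law of $X_J$, given all base variables, depends only on $X_{J'}$.

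The set $J'$ involves at most $k+1<L$ shares of each wire, and these are independent and uniform for every run. So the law of $X_{J'}$ depends on $w$ only through those ports $x$ for which both $r_x$ and $r'_x$ lie in $J'$. We have shown:

**Lemma 1.** *The encoding has $O(|C|)$ internal variables, is computable in polynomial time, and has the following properties.*

1. *$G_C$ has clique size three. No two ports are adjacent or have a common neighbor.*
2. *An assignment satisfying the constraints on the cliques of $G_C$ determines a run with the same port values.*
3. *For every set $J$ of at most $k+1$ internal variables there is a set $\rho(J)$ of at most $|J|/2$ ports such that the law of $X_J$ depends on the run only through $w_{\rho(J)}$.*
4. *Each internal variable depends on the run and on a fixed set of $O(1)$ random bits. It equals 1 with probability $1/2$ or $1/4$.*

## 4 The Reduction

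Given a Boolean formula $\Phi(\alpha,\beta)$, call $\alpha\in\{0,1\}^N$ a *solution* if $\Phi(\alpha,\beta)=1$ for all $\beta$. Deciding whether a solution exists is $\Sigma_2^p$-complete [Sto76].

Our variables form a small *core*, which encodes a circuit, and a large number $B$ of *blocks* of $k$ bits. All blocks have the same parity, and it is a function of the core. A network that captures this gains one bit per block. But two blocks do not fit in one clique, and a block is nearly independent of any single other variable. The clique marginals will force the parities only if they exclude a certain rare event, and they will exclude it only if the graph spells out a solution.

### 4.1 Reading an assignment from a graph

For each $i\le N$, *selector* $i$ consists of $L$ ports $v_{i,0},\dots,v_{i,L-1}$. For $j\in\{0,1,2\}$, let $h_{i,j}$ be the set of its $k+1$ ports other than $v_{i,j}$. We say that $h_{i,j}$ *fires* if all its variables equal 1.

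The three sets cover all pairs of the selector. So in a graph $G$ of clique size at most $k+1$, one of them is not a clique. Let $j(i)$ be the least index of such a set. Define $\alpha(G)$ by setting $\alpha_i=j(i)$ if $j(i)\le1$, and $\alpha_i=0$ otherwise.

Let $\nu$ be the law of a uniform vector in $\{0,1\}^L$ that is replaced by the zero vector whenever it has fewer than two zeros. Under $\nu$ nothing fires, and each coordinate has mean $1/2-L/2^L\in[1/4,1/2]$. Define also
$$\nu_j(v)=\nu(v)+2^{-L}\,\mathbf 1[v_j=0]\,(-1)^{|\{l\ne j\,:\,v_l=0\}|}.$$

Only vectors with at least two zeros lose mass, so $\nu_j\ge0$. The added term vanishes when summed over any coordinate other than $j$. Thus $\nu_j$ is a distribution that agrees with $\nu$ on every set not containing $h_{i,j}$.

The probabilities of $\nu_j$ are multiples of $2^{-L}$, and the vector whose only zero is $v_j$ has positive probability. We can therefore generate $\nu_j$ from $L$ uniform bits so that $h_{i,j}$ fires when these bits are all zero.

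The $NL$ bits feeding the selectors are generated $L(k+1)$-wise independently from a uniform seed $\xi$. Let $S$ be the number of seeds. It is polynomial in $N$.

### 4.2 Amplifying a rare event

Let $D$ be the least odd integer with $2^D\ge2^{L-1}SB$. We use the following set $\Omega$ of *atoms*.

| Atoms | Mass of each | Sign |
|---|---|---|
| $o_z$, for $z\in\{0,1\}^L$ | $S$ if $z$ has odd parity, $0$ otherwise | $+1$ |
| $t_0$, the only atom of level $0$ | $1$ | $-1$ |
| two atoms of level $j$, for $1\le j\le D$ | $2^{j-1}$ | $(-1)^{j+1}$ |
| $t_*$ | $(2^{D+1}+2)/3$ | $-1$ |

Level $j$ has total mass $2^j$. The mass of $t_*$ equals $\sum_{j=1}^D(-1)^{j+1}2^j$, so it cancels the signed mass of levels $1,\dots,D$. The total mass $W$ is $O(SB)$, and the atoms $o_z$ carry at most a $1/B$ fraction of it.

The following sets of atoms are called *tests*:

- the empty set;
- $O_l=\{o_z:z_l=1\}$, for $1\le l\le L$;
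- $O=\{o_z:z\in\{0,1\}^L\}\cup\{t_0\}$;
- for each atom $t$ of level $j\ge1$, the set $E_t$ consisting of $t$ and all of level $j-1$.

Writing $\mu$ for mass and $m$ for signed mass, we have
$$m(O_l)=\mu(O_l)=2^{L-2}S,\qquad m(O)=m(\Omega)=2^{L-1}S-1,\qquad m(E_t)=0. \tag{2}$$

### 4.3 The target distribution

The ports of our circuit $C$ are the selector ports, two ports $f_E,g_E$ for each test $E$, and one more port $g_{\{t_0\}}$. Its other inputs are $\alpha$, $\beta$ and the name of an atom $\omega\in\Omega$. It accepts when both of the following hold:

- $f_E\oplus f_\emptyset=\mathbf 1[\omega\in E]$ for every $f$-port, and $g_E\oplus g_\emptyset=\mathbf 1[\omega\in E]$ for every $g$-port.
- If $\omega=o_0$, then $\Phi(\alpha,\beta)=0$ and, for each $i$, at least one of $h_{i,\alpha_i}$ and $h_{i,2}$ fires.

To generate $P$, independently draw the seed $\xi$, two uniform bits $\sigma,\sigma'$, and an atom $\omega$ with probability proportional to its mass. Generate each selector according to $\nu$ from its bits, and set
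$$f_E=\sigma\oplus\mathbf 1[\omega\in E],\qquad g_E=\sigma'\oplus\mathbf 1[\omega\in E].$$
Since $\omega\ne o_0$, taking $\alpha$ and $\beta$ to be zero gives a run. The core is its encoding by Lemma 1. Let $n_0$ be the number of core variables, so that $n=n_0+kB$.

Write $b_u$ for the parity of block $u$, and put $\chi_u=(-1)^{b_u\oplus f_\emptyset}$. Each block is drawn independently and uniformly subject to $\chi_u$ being the sign of $\omega$.

Consider any distribution $Q$ whose core satisfies the constraints of $G_C$. By Lemma 1 the core determines an atom $\omega$, and we put
$$\mu_Q(E)=W\cdot\Pr\nolimits_Q[\omega\in E],\qquad m_{Q,u}(E)=W\cdot\mathbf E_Q\big[\chi_u\mathbf 1[\omega\in E]\big].$$
For $Q=P$ these are $\mu$ and $m$. The first acceptance condition gives
$$\Pr\nolimits_Q[g_E\ne g_\emptyset]=\frac{\mu_Q(E)}W,\qquad \mathbf E_Q\big[(-1)^{b_u\oplus f_E}\big]=\frac{m_{Q,u}(\Omega)-2m_{Q,u}(E)}W. \tag{3}$$

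### 4.4 A solution yields a large gain

For an assignment $\alpha^*$, let $G_{\alpha^*}$ consist of $G_C$ together with:

- cliques on $h_{i,1-\alpha_i^*}$ and $h_{i,2}$, for each $i$;
- an edge from $g_\emptyset$ to every other $g$-port;
- for each block and each test $E$, a clique on the block and $f_E$.

Each selector still misses an edge, and the $f$-ports are pairwise non-adjacent. By Lemma 1, a clique containing an internal variable has at most one port, and so lies in $G_C$. The clique size is therefore $k+1$.

Suppose $\alpha^*$ is a solution and $Q$ is $G_{\alpha^*}$-consistent. Almost surely the core satisfies the constraints, and neither $h_{i,1-\alpha_i^*}$ nor $h_{i,2}$ fires. A run with $\omega=o_0$ would then need $\alpha=\alpha^*$ and $\Phi(\alpha^*,\beta)=0$. Hence $\mu_Q(o_0)=0$.

Fix a block $u$ and write $m_Q=m_{Q,u}$. By (3), $\mu_Q$ agrees with $\mu$ on the tests and on $\{t_0\}$. Likewise $m_Q$ agrees with $m$ on $\Omega$ (take $E=\emptyset$), and hence on the tests. Moreover $|m_Q(t)|\le\mu_Q(t)$ for every atom $t$. We now use (2).

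Since $m_Q(O_l)=\mu_Q(O_l)$ for every $l$, we have $m_Q(o_z)=\mu_Q(o_z)$ for every $z\ne0$. This also holds for $z=0$, where both sides vanish. Therefore
$$\sum_z m_Q(o_z)=\mu_Q(O)-\mu_Q(t_0)=2^{L-1}S,$$
and the test $O$ gives $m_Q(t_0)=-1$. The tests $E_t$ then give $m_Q(t)=m(t)$ level by level, and the value on $\Omega$ gives $m_Q(t_*)=m(t_*)$.

It follows that $\sum_{t\in\Omega}|m_Q(t)|=W$, that is, $\mathbf E_Q\big|\mathbf E_Q[\chi_u\mid\omega]\big|=1$. So $\chi_u$ is a function of $\omega$, and $b_u$ is a function of the core. Given the core, each block has entropy at most $k-1$, although each of its $k$ variables is uniform. By (1):

**Lemma 2.** *If $\alpha^*$ is a solution, then $\Gamma(G_{\alpha^*})\ge B$.*

### 4.5 A large gain yields a solution

Let $G$ be any graph of clique size at most $k+1$, let $\alpha=\alpha(G)$, and suppose that $\Phi(\alpha,\beta)=0$ for some $\beta$. We construct a consistent distribution $Q$ of high entropy by changing the generation of $P$ in three places:

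1. Selector $i$ is generated according to $\nu_{j(i)}$. All the sets $h_{i,j(i)}$ thus fire when $\xi=0$.
2. If $\xi=0$ and the atom drawn is $o_z$, we flip the first bit of $z$ before setting the ports.
3. If the resulting atom is $o_z$ with $z\ne0$, all $\chi_u$ equal $+1$. Otherwise they are fresh independent uniform signs.

The atom $o_0$ occurs only when $\xi=0$. So the inputs $\alpha,\beta$ always give a run, which we encode as before.

*Sets of ports.* Let $A$ be a set of at most $k+1$ ports that contains no $h_{i,j(i)}$. We claim that it has the same law under $P$ and $Q$.

When the atom is some $o_z$, the $f$- and $g$-ports in $A$ depend on at most $k+1<L$ coordinates of $z$. These are uniform for either parity of $z$. So these ports have the same law under $P$ and $Q$, and are independent of $\xi$ under both. The remaining ports of $A$ are functions of $\xi$ and lie in at most $k+1$ selectors. These selectors are independent, and on each of them the relevant marginals of $\nu$ and $\nu_{j(i)}$ agree. This proves the claim.

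*A block parity and an $f$-port.* The atom $o_0$ arises from one atom of mass $S$ with probability $1/S$, so $\mu_Q(o_0)=1$. Hence
$$m_{Q,u}(O_l)=2^{L-2}S,\qquad m_{Q,u}(O)=m_{Q,u}(\Omega)=2^{L-1}S-1,\qquad m_{Q,u}(E_t)=0,$$
exactly as in (2). Both $b_u$ and $f_E$ are uniform because of the mask $\sigma$. By (3), the pair $(b_u,f_E)$ therefore has the same law under $P$ and $Q$.

Now take any clique of $G$. There are two cases.

*The clique contains no whole block.* Its block variables are then uniform and independent of its other variables, under both distributions. Let $A$ be its ports and $J$ its internal variables. By Lemma 1, their joint law is determined by the law of the ports $A\cup\rho(J)$.

If $J$ is empty, this set is a clique, so it contains no $h_{i,j(i)}$. Otherwise it has at most $|A|+|J|/2<k+1$ elements, too few to contain one. Either way the claim applies.

*The clique contains a whole block $u$.* It then has at most one further variable $Y$. Given its parity, the block is uniform and independent of everything else, so it suffices to compare the laws of $(b_u,Y)$. We have done this when $Y$ is an $f$-port.

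In all other cases $Y$ has the correct law and is independent of the uniform bit $b_u$. For another port, this is due to the mask $\sigma$. For an internal variable, it holds because $\rho(\{Y\})$ is empty. For a variable of another block, it holds because $k\ge2$.

Thus $Q$ is $G$-consistent. Given $\omega$ and $\sigma$, the blocks have entropy $kB$ unless $\omega$ is one of the $o_z$. That event has probability at most $1/B$ and costs at most $B$ bits. Hence $H(Q)\ge kB-1$, and (1) gives:

**Lemma 3.** *If $G$ has clique size at most $k+1$ and $\alpha(G)$ is not a solution, then $\Gamma(G)\le n_0+1$.*

### 4.6 A small sample, and hardness

By (1), we may replace $P$ by any sample with the same marginals on sets of $k+1$ variables. Given $(\xi,\sigma,\sigma',\omega)$, such a set depends on a fixed collection of $O(1)$ of the remaining random bits. So we may draw those bits from an $O(1)$-wise independent space of polynomial size. List all combinations of its seeds with $\xi,\sigma,\sigma'$ and $\omega$, repeating each atom according to its mass. This gives the required sample, in time polynomial in $|\Phi|$ and $B$.

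The core has $n_0\le(|\Phi|+\log B)^{O(1)}$ variables. Given $\varepsilon>0$, pad $\Phi$ if it is small and take $B$ to be a large enough power of $|\Phi|$. Then $B\ge n/(2k)$ and $n_0+1\le n^{\varepsilon/2}$.

**Theorem 1.** *Fix $k\ge2$ and $0<\varepsilon<1$, and consider samples on $n$ binary variables whose means all lie in $[1/4,1/2]$.*

1. *It is $\Sigma_2^p$-hard to distinguish $\Gamma_k^*\ge n/(2k)$ from $\Gamma_k^*\le n^\varepsilon$.*
2. *Suppose a polynomial-time algorithm outputs a graph of clique size at most $k+1$ with expected gain at least $\Gamma_k^*/n^{1-\varepsilon}$. If it is deterministic, then $\mathrm P=\mathrm{NP}$. If it is randomized and has an NP oracle, then the polynomial hierarchy collapses.*

*Proof.* The first part follows from Lemmas 2 and 3.

For the second, suppose a solution exists. The expected gain of the output $G$ is at least $n^\varepsilon/(2k)\ge n^{\varepsilon/2}+1$, for large $n$. No gain exceeds $n$, so $\Gamma(G)>n^{\varepsilon/2}$ with probability at least $1/n$. In that case $\alpha(G)$ is a solution, by Lemma 3.

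A deterministic algorithm, applied to formulas without $\beta$, therefore solves SAT. With an NP oracle we can check whether $\alpha(G)$ is a solution, so repeating a randomized algorithm gives $\Sigma_2^p\subseteq\mathrm{BPP}^{\mathrm{NP}}\subseteq\mathrm P^{\mathrm{NP}}/\mathrm{poly}$. The Karp–Lipton theorem [KL80], relativized to SAT, then collapses the hierarchy. ∎

The algorithm here is asked only for a graph. It need not supply parameters or a likelihood.

### 4.7 Triangle-free graphs

With larger alphabets the reduction also covers $k=1$. Use $L=3$ in Sections 4.1–4.3, keep four shares per wire in Section 3, and make two changes.

First, merge each triangle of $G_C$ into one variable, which makes $G_C$ bipartite. The merged variable $(x,r_x,r'_x)$ now serves as port $x$. Any other merged variable involves either one share of each of two wires, or a single node equation. The charging argument of Section 3 therefore shows that the law of a pair of core variables, unless both are ports, is determined by the law of at most one port bit.

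Second, take $B=2^q-1$ and index the blocks by the non-zero vectors $u\in\{0,1\}^q$. Draw an independent uniform key $K\in\{0,1\}^q$, and replace block $u$ by the single bit $X_u=b_u\oplus\langle K,u\rangle$. Append $K$ to every $f$-port, and also add it as a variable of its own. In $G_{\alpha^*}$, join this variable and every $X_u$ to all $f$-ports. The graph is triangle-free.

The edges at $K$ force all its copies to agree. So the edge between $X_u$ and $f_E$ determines the law of $(b_u,f_E)$, and the proof of Lemma 2 shows that each $X_u$ is a function of the core and $K$. A solution thus gains at least $B$.

In the proof of Lemma 3 only pairs need checking. The key is independent of all other randomness, so pairs without block variables are covered by the first change and the claim about sets of ports. The law of $X_u$ with an $f$-port is determined by that of $(b_u,f_E)$. Paired with any other variable, $X_u$ is uniform and independent: this is due to $\sigma$ if that variable is $K$, and to the pairwise independent masks $\langle K,u\rangle$ otherwise. As before $H(Q)\ge B-1$, so the gain is $O(n_0\log n)$.

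Enumerating $K$ keeps the sample polynomial, and we obtain:

**Theorem 2.** *For every $0<\varepsilon<1$, on samples over alphabets of size $O(n)$, it is $\Sigma_2^p$-hard to distinguish $\Gamma_1^*\ge n/2$ from $\Gamma_1^*\le n^\varepsilon$.*

## 5 Scoring a Given Graph

We return to binary variables. Since $\alpha(G_\alpha)=\alpha$, Lemmas 2 and 3 show that approximating the gain of a given graph within $n^{1-\varepsilon}$ is coNP-hard. We now show that randomness and an NP oracle suffice for this task. We use the ellipsoid method, as in [SiV14]. Some care is needed, because the parameters may be exponentially large while sampling gives only inverse polynomial accuracy.

Let $G$ have clique size at most $k+1$ and $d$ non-empty cliques. Let $\phi(x)\in\{0,1\}^d$ list the products $\prod_{v\in h}x_v$ over these cliques $h$. Put $\psi=\phi-\mathbf E_P\phi$ and
$$F(\theta)=\log\sum_x2^{\langle\theta,\psi(x)\rangle},\qquad R_\theta(x)=2^{\langle\theta,\psi(x)\rangle-F(\theta)}.$$
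By duality, $F^*=\inf F$ is the maximum entropy in (1). We estimate it within $O(\eta)$.

The convex hull of the vectors $\phi(x)$ is a full-dimensional 0/1 polytope. By Cramer's rule, its facets have integer normals with entries of magnitude at most $M=d!$. Under this condition, [StV19, Theorem 4.1] provides a $\theta^*$ of norm $O(d^{3/2}M(n+\log(d/\eta)))$ with $F(\theta^*)\le F^*+\eta$. As $F$ is $\sqrt d$-Lipschitz, $F\le F^*+2\eta$ on the ball $\mathcal B$ of radius $\eta/\sqrt d$ about $\theta^*$.

For rational $\theta$, an NP oracle finds $\max_x\langle\theta,\psi(x)\rangle$. We can then rescale the weights $2^{\langle\theta,\psi(x)\rangle}$ and round them to integers of polynomial length. With an NP oracle, one can count the satisfying assignments of a circuit to inverse polynomial relative error, and sample them with exponentially small error in total variation, in randomized polynomial time [Sto83, JVV86]. So we can estimate $F(\theta)$ within $\eta$ and sample from $R_\theta$.

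Let $\bar\psi$ be the average of $\psi$ over $s$ independent samples from $R_\theta$. We claim that, with probability at least $1-(s+1)^d2^{-s\eta}$,
$$F(\theta')\ge F(\theta)+\langle\bar\psi,\theta'-\theta\rangle-\eta\qquad\text{for all }\theta'. \tag{4}$$
Indeed, a sequence of samples with average $\bar\psi$ has probability $2^{s(\langle\theta,\bar\psi\rangle-F(\theta))}$. If (4) fails for some $\theta'$, then every such sequence is at least $2^{s\eta}$ times more likely under $R_{\theta'}$. This value of $\bar\psi$ therefore has probability at most $2^{-s\eta}$ under $R_\theta$. There are at most $(s+1)^d$ possible values, which proves the claim. A polynomial $s$ makes failure exponentially unlikely.

Run the central-cut ellipsoid method [GLS88] from a ball about the origin large enough to contain $\mathcal B$. At each center $\theta$, keep the half-space $\langle\bar\psi,\theta'-\theta\rangle\le0$. If $\bar\psi=0$ we stop, since (4) then gives $F(\theta)\le F^*+\eta$.

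Otherwise, after polynomial time the ellipsoid has smaller volume than $\mathcal B$. Some point of $\mathcal B$ was then discarded at some center $\theta$, and (4) gives $F(\theta)\le F^*+3\eta$. In both cases, the least of our estimates of $F$ at the centers is within $4\eta$ of $F^*$. Rescaling $\eta$ and applying Theorem 1, we obtain:

**Theorem 3.** *For fixed $k$, the gain of a given graph of clique size at most $k+1$ on a binary sample can be estimated within $\eta$, with exponentially small failure probability, by a randomized algorithm with an NP oracle, in time polynomial in the input size and $1/\eta$. Hence, for $k\ge2$, access to such estimates does not enable a polynomial-time $n^{1-\varepsilon}$-approximation of the best graph, unless the polynomial hierarchy collapses.*

The gap problem of Theorem 1 is in fact $\Sigma_2^p$-complete. For membership, guess $G$, a rational $\theta$ of polynomial length, and a rational $t\ge F(\theta)$ close to $F^*$. For $0\le j\le n$, the set $A_j=\{x:\langle\theta,\psi(x)\rangle>t-j\}$ then has fewer than $2^j$ elements.

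By Sipser's coding lemma [Sip83], there are $j+1$ linear maps to $\{0,1\}^{j+1}$ such that each element of $A_j$ is separated from all the others by one of the maps. Guess these too. This property, and the emptiness of $A_0$, are coNP statements. Conversely, they imply $|A_j|\le(j+1)2^{j+1}$, and so $2^{F(\theta)-t}=O(n^2)$. They thus certify the gain up to an additive $O(\log n)$, which is enough.

## 6 A Matching Approximation

Let $k=2$, and suppose every variable has mean in $[\delta,1-\delta]$. Color the variables independently and uniformly with three colors, and let $G$ join all pairs of different colors. We bound $\gamma=\mathbf E\,\Gamma(G)$ from below. In this section logarithms are natural, and $c,C$ denote positive constants that depend only on $\delta$ and may change from line to line.

Let $\pi$ be the product of the marginals of $P$, and standardize the variables under $\pi$. For a multilinear polynomial $f$ in the standardized variables, with no constant term, put $\|f\|^2=\mathbf E_\pi f^2$ and $\Lambda(f)=\ln\mathbf E_\pi e^f$. The function $\Lambda$ is convex and non-negative. Writing positive networks as $\pi e^{f-\Lambda(f)}$ gives
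$$\Gamma(G)=\sup_f\ \big(\mathbf E_Pf-\Lambda(f)\big), \tag{5}$$
where the monomials of $f$ must lie on cliques of $G$. Thus $\Gamma_2^*$ is at most the same supremum taken over all $f$ of degree at most three.

We use two standard facts.

- For such $f$, Bonami's lemma [OD14, Chapter 9] gives $\mathbf E_\pi f^4\le C\|f\|^4$. By the Paley–Zygmund inequality, $|f|\ge\|f\|/2$ with probability at least $c$. Since $e^x-1-x\ge c\min(x^2,1)$, it follows that $\Lambda(f)\ge c\min(\|f\|^2,1)$.
- A homogeneous multilinear quadratic $q$ with $\|q\|\le c$ satisfies $\Lambda(q)\le C\|q\|^2$. This is the moment generating function bound in the proof of the Hanson–Wright inequality [RV13].

Take $f=f_1+f_2+f_3$, split by degree, with $\lambda=\Lambda(f)\le c_0$. Here $c_0$ is a sufficiently small constant, so that $\|f\|^2\le C\lambda$. Let $f_j^G$ keep those monomials of $f_j$ whose variables have distinct colors, and put
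$$\tau=\delta^3/9,\qquad g=\tau\left(\tfrac32f_2^G+\tfrac92f_3^G\right).$$
Pairs are kept with probability $2/3$, triples with probability $2/9$, and $\mathbf E_Pf_1=0$. So the average of $\mathbf E_Pg$ over colorings is $\tau\,\mathbf E_Pf$.

We next bound $\Lambda(g)$ for each coloring. For $|\rho|\le\delta$, the kernel $\rho\mathbf 1[x=y]+(1-\rho)\pi_v(y)$ is stochastic, preserves $\pi_v$, and multiplies the standardized variable by $\rho$. Apply it independently to all variables, with $\rho=\delta s_i$ on color $i$. Then average over the four sign vectors with $s_1s_2s_3=1$. This turns $f$ into
$$\tilde f=\delta^3f_3^G+\delta^2(f_2-f_2^G),$$
and Jensen's inequality gives $\Lambda(\tilde f)\le\lambda$.

Now $g=(\tilde f+q)/2$, where $q=\frac{\delta^3}3f_2^G-\delta^2(f_2-f_2^G)$ satisfies $\|q\|\le\|f\|$. By convexity and the second fact, $\Lambda(g)\le C\lambda$. Also $\|g\|^2\le C\lambda$.

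For $0<t\le1$ and all real $x$ we have $e^{tx}-1-tx\le t^2(e^x-1-x+x^2/2)$. Hence $\Lambda(tg)\le Ct^2\lambda$. Substituting $tg$ in (5) and averaging over colorings gives
$$\gamma\ge t\tau\,\mathbf E_Pf-Ct^2\lambda.$$
Choosing $t$ to be a small enough constant, we get a constant $C_1$ such that
$$\mathbf E_Pf\le C_1\gamma+\Lambda(f)/2\qquad\text{whenever }\Lambda(f)\le c_0. \tag{6}$$

Suppose that $\gamma\le c_0/(2C_1)$. If $\Lambda(f)\le c_0$, then (6) gives $\mathbf E_Pf-\Lambda(f)\le C_1\gamma$. If $\Lambda(f)>c_0$, choose $a\in(0,1)$ with $\Lambda(af)=c_0$. Then (6) and convexity give $a\,\mathbf E_Pf\le c_0\le a\Lambda(f)$, so $\mathbf E_Pf-\Lambda(f)\le0$. Therefore either $\gamma>c_0/(2C_1)$ or $\Gamma_2^*\le C_1\gamma$. Since $\Gamma_2^*\le n$, we have proved:

**Theorem 4.** *If all variables are binary with means in $[\delta,1-\delta]$, a random complete tripartite graph has expected gain at least $c_\delta\min(\Gamma_2^*,1)\ge c_\delta\,\Gamma_2^*/n$, where $c_\delta>0$ depends only on $\delta$.*

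The samples of Theorem 1 satisfy the hypothesis with $\delta=1/4$. For such data and cliques of size three, the best ratio attainable in randomized polynomial time therefore has exponent exactly one, unless the polynomial hierarchy collapses.

## 7 Discussion

In [Sre01] tree-width is preferred to clique size mainly for the sake of inference. Our results show that the learning guarantee depends on this choice as well. Passing from tree-width two to clique size three leaves the largest factor a table on three variables. Yet it moves the approximation ratio from a constant to nearly $n$, and the search from NP to $\Sigma_2^p$.

The cause is the loss of locality. In a triangulated graph, each clique contributes a weight computed from its own marginal. In $G_\alpha$, moving a single edge inside one selector can change the gain from $\Omega(n)$ to at most $n^\varepsilon$.

Three questions remain. Theorem 2 uses large alphabets, and we do not know the best ratio for binary triangle-free networks. For cliques larger than three, we do not know whether a linear ratio is attainable. Finally, our samples obey exact constraints, and their gain rests on events of inverse polynomial probability. It would be interesting to know whether a constant factor becomes possible once every variable is subjected to a constant rate of noise.

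## References

- [AV97] N. Alon and V. Vu. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *J. Combin. Theory A*, 1997.
- [Bei94] R. Beigel. Perceptrons, PP, and the polynomial hierarchy. *Computational Complexity*, 1994.
- [BGS14] G. Bresler, D. Gamarnik and D. Shah. Hardness of parameter estimation in graphical models. *NIPS*, 2014.
- [Chi96] D. M. Chickering. Learning Bayesian networks is NP-complete. In *Learning from Data*, Springer, 1996.
- [CL68] C. K. Chow and C. N. Liu. Approximating discrete probability distributions with dependence trees. *IEEE Trans. Inform. Theory*, 1968.
- [DDL97] S. Della Pietra, V. Della Pietra and J. Lafferty. Inducing features of random fields. *IEEE Trans. PAMI*, 1997.
- [GLS88] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- [ISW03] Y. Ishai, A. Sahai and D. Wagner. Private circuits: securing hardware against probing attacks. *CRYPTO*, 2003.
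- [Jof74] A. Joffe. On a set of almost deterministic $k$-independent random variables. *Ann. Probab.*, 1974.
- [JVV86] M. Jerrum, L. Valiant and V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoret. Comput. Sci.*, 1986.
- [KL80] R. Karp and R. Lipton. Some connections between nonuniform and uniform complexity classes. *STOC*, 1980.
- [KS01] D. Karger and N. Srebro. Learning Markov networks: maximum bounded tree-width graphs. *SODA*, 2001.
- [LN90] N. Linial and N. Nisan. Approximate inclusion-exclusion. *Combinatorica*, 1990.
- [Mon15] A. Montanari. Computational implications of reducing data to sufficient statistics. *Electron. J. Statist.*, 2015.
- [OD14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- [RV13] M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.*, 2013.
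- [Sip83] M. Sipser. A complexity theoretic approach to randomness. *STOC*, 1983.
- [SiV14] M. Singh and N. Vishnoi. Entropy, optimization and counting. *STOC*, 2014.
- [Sre01] N. Srebro. Maximum likelihood bounded tree-width Markov networks. *UAI*, 2001. arXiv:1301.2311.
- [Sto76] L. Stockmeyer. The polynomial-time hierarchy. *Theoret. Comput. Sci.*, 1976.
- [Sto83] L. Stockmeyer. The complexity of approximate counting. *STOC*, 1983.
- [StV19] D. Straszak and N. Vishnoi. Maximum entropy distributions: bit complexity and stability. *COLT*, 2019. Theorem numbering as in arXiv:1711.02036.
- [Tse68] G. Tseitin. On the complexity of derivation in propositional calculus. In *Studies in Constructive Mathematics and Mathematical Logic II*, 1968.
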